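# Excluding Non-Informative Sources in Transfer Stochastic Kriging: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yao, Wu, Li and Wang state that their penalized likelihood for transfer stochastic Kriging has a local maximizer that is consistent and asymptotically gives weight zero to every non-informative source. We derive both conclusions from one concavity inequality, evaluated at two points. The key is that reversing the sign of a non-informative source leaves the law of the data unchanged. We assume a normalized log-likelihood, Cramér-type regularity, and a penalty whose slope and curvature vanish asymptotically near the nonzero weights. Exact zeros also need a corner at the origin whose slope dominates the estimation error. The proof covers the $L_1$ penalty without an irrepresentable condition. For penalties that are much steeper at the nonzero weights than at zero, it also uses a rate for the fluctuation of the Hessian. Examples show why the printed statement needs the clarifications made here.

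**Index Terms**—Gaussian process, stochastic Kriging, negative transfer, penalized likelihood

## Nomenclature

| Symbol | Meaning |
|---|---|
| $I$, $S$ | Number of processes; set of sources $\{1,\dots,I-1\}$ |
| $\bar y$, $N$, $\Omega(\theta)$ | Vector of sample means, its length and its covariance |
| $\theta^*$, $\hat\theta_u$ | True parameter; unpenalized maximum likelihood estimator (MLE) |
| $\alpha_j$, $\partial_j$ | Weight of source $j$ ($\alpha_{j,I_r}$ in [1]); derivative in $\alpha_j$ |
| $J$ | Non-informative sources, $\{j\in S:\alpha_j^*=0\}$ |
| $\ell$, $Q$ | Normalized log-likelihood; its penalized version |
| $p$, $\gamma$ | Penalty on one weight; tuning parameter |
| $r_N$, $r_0$ | Rate of the MLE; largest penalty slope at a nonzero true weight |

## 1 Introduction

Stochastic Kriging fits a Gaussian process to averages of noisy replications [2]. To predict a single replication from few data, Yao et al. [1] link the target process to several source processes and penalize the weight of each link. Their main result has two parts. Theorem 1 gives a local maximizer with error $O_p(r_N^{-1}+r_0)$. Theorem 2 says that, if $r_N\gamma\to\infty$, the weights of the non-informative sources are estimated as exactly zero with probability tending to one.

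The difficulty lies in the second part. The penalty biases the useful weights by as much as $r_0$. In a general model, this bias enters the score of a useless weight and can move that weight away from zero. Existing arguments either assume that the bias is negligible or track it through an inverse information matrix.

In this model neither is necessary. The score of a useless weight, evaluated at zero, has mean zero *whatever the values of the other parameters*. The contributions of this paper are:

- A proof of both theorems from one inequality and one symmetry, under the regularity conditions of Section 3.
- A treatment of the case $r_0\asymp\gamma\gg r_N^{-1}$, which the statement in [1] allows and the $L_1$ penalty requires.
- Examples that settle how the statement must be read. In particular, the Huber smoothing used in [1] need not give exact zeros, and we prove what it gives instead.

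Section 2 reviews earlier work and sets up the problem. Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The main proof occupies Sections A–C of the supplementary materials at the end.

## 2 Preliminaries and Problem Formulation

### 2.1 Related works on penalized likelihood

The standard argument is that of Fan and Li [3]. It expands the objective on a sphere to obtain the rate. It then expands the score and determines the sign of the penalized derivative on each side of zero. The second step is carried out for estimators that converge as fast as the MLE. Results of this form for convolution processes appear in [4], [5]. The sparsity theorem of [5], the closest predecessor of [1], explicitly assumes that the penalized estimator is $r_N$-consistent.

For the $L_1$ penalty, selection generally requires an irrepresentable condition [6]. The usual proof solves a restricted problem, inverts a block of the information matrix, and checks dual feasibility [7].

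Several ingredients below are known. Comparing an estimator with the truth is the "basic inequality" [8, Ch. 6]. Comparing it with a copy whose null coordinates are erased appears in [3, Lemma 1] and [9]. Chen, Fan and Wang [10, Theorem 5.2] show that, at independence, the cross-dependence parameters of a separable Gaussian process are orthogonal to the nuisance parameters in the Fisher information. Lemma 1 below is a global form of that orthogonality for the present model. A related decoupling of blocks underlies screening for the graphical lasso [11]. Our contribution is to use the symmetry to reduce the whole theorem to the two comparisons.

### 2.2 Problem formulation

In [1], the target is split into the replication of interest $I_t$ and the remaining replications $I_r$. With independent Gaussian white noises $Z_e$ and square-integrable kernels, the mean trends are

$$
\begin{aligned}
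f_i&=g_{i,i}*Z_i\qquad(i\in S),\\
f_{I_r}&=\sum_{i\in S}\alpha_i\,h_i*Z_i+g_{I_r,I_r}*Z_{I_r},\\
f_{I_t}&=\sum_{i\in S}\alpha_i\,h_i*Z_i+g_{I_r,I_t}*Z_{I_r}+g_{I_t,I_t}*Z_{I_t}.
\end{aligned}\tag{1}
$$

Here $\alpha_ih_i$ is the kernel linking source $i$ to the target, and $\alpha_i$ occurs nowhere else. The vector $\bar y$ consists of these trends at the design points, plus averaged centered Gaussian noise. The noises of different processes are independent of each other and of the $Z_e$.

Thus $\bar y\sim\mathcal N(0,\Omega(\theta^*))$, where $\theta$ collects the weights and the other unknown parameters. The matrix $\Omega$ is positive definite, because the noise is nondegenerate and averaging is a surjective linear map. The number $I$ and the vector $\theta^*$ stay fixed as $N\to\infty$, and expectations are taken under $\theta^*$.

For a normalizing constant $\kappa_N\ge1$, typically $N$, put

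$$
L(\theta)=-\tfrac12\bar y^T\Omega(\theta)^{-1}\bar y-\tfrac12\log\det\big(2\pi\Omega(\theta)\big),\qquad \ell=L/\kappa_N,
$$

$$
Q(\theta)=\ell(\theta)-\sum_{i\in S}p(|\alpha_i|),\qquad r_0=\max_{i\in S\setminus J}\big|p'(|\alpha_i^*|)\big|.\tag{2}
$$

The penalty $p$ and its tuning parameter $\gamma>0$ depend on $N$. An empty maximum is zero.

### 2.3 Challenges in reading the statement

Four points in the statement of [1] need to be made precise. Section 4 gives a counterexample to the alternative reading of each.

1. The penalty is subtracted from the normalized log-likelihood, as in [3].
2. Exact zeros are asserted only for penalties that satisfy the hypothesis at the origin, Eq. 4 below. The Huber penalty does not.
3. Theorem 2 concerns a suitably chosen local maximizer. Corollary 1 gives the stronger conclusion available for the usual penalties.
4. The condition $p''\to0$ holds near each nonzero weight, and not only at that point.

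Since the result is one of consistency, we also take $r_0\to0$. Remark 1 discusses $r_0$ bounded away from zero.

## 3 Proof Development

The main text of [1] does not list its regularity conditions, and we have not consulted its supplement. We use the following.

- **R1** $\Omega$ is twice continuously differentiable on a fixed closed ball $U$ about $\theta^*$ in the parameter space. For $\theta\in U$ and large $N$, the eigenvalues of $-E\nabla^2\ell(\theta)$ lie in a fixed interval $[\mu,M]$ with $\mu>0$.
- **R2** Whenever $\delta_N\to0$, we have $\sup_{\|\theta-\theta^*\|\le\delta_N}\|\nabla^2\ell(\theta)-E\nabla^2\ell(\theta)\|=o_p(1)$.
- **R3** The penalty $p:[0,\infty)\to[0,\infty)$ is lower semicontinuous and $p(0)=0$. For large $N$, it is twice differentiable within a fixed distance of each nonzero $|\alpha_i^*|$.

R1 and R2 follow from the usual Cramér conditions, as used in [3]: the normalized information at $\theta^*$ is bounded and uniformly nonsingular, the Hessian at $\theta^*$ obeys a law of large numbers, and $E\sup_U\|\nabla^3\ell\|=O(1)$. Indeed, $\nabla^2\ell$ and its mean are then Lipschitz with constants $O_p(1)$ and $O(1)$. This gives R2, and it gives R1 after shrinking $U$.

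For unusual penalties we also use a quantitative form of R2.

- **R2′** The supremum in R2 is $O_p(r_N^{-1})$.

Section E gives a sufficient condition for R2′ in terms of $\Omega$.

Write $d_N=r_N^{-1}+r_0$. Let $B$ be the closed ball of radius $\sqrt{d_N}$ about $\theta^*$, with $N$ so large that $B$ lies in the interior of $U$. Define

$$
s=\|\nabla\ell(\theta^*)\|,\qquad
\varepsilon=\sup_B\|\nabla^2\ell-E\nabla^2\ell\|,\qquad
b=\max_{i\in S\setminus J}\ \sup_{|t-|\alpha_i^*||\le\sqrt{d_N}}|p''(t)|.
$$

### 3.1 Reflection of a non-informative source

**Lemma 1** *Assume R1 and let $j\in J$. Then $E\ell$ is an even function of $\alpha_j$ on $U$. Consequently, every $\theta\in B$ with $\alpha_j=0$ satisfies*

$$
|\partial_j\ell(\theta)|\le s+\varepsilon\|\theta-\theta^*\|.\tag{3}
$$

See Section A for the proof.

*Remarks on Lemma 1:* In a general model, the coefficient of $\|\theta-\theta^*\|$ in Eq. 3 would be $M+\varepsilon$. The symmetry removes $M$. A bias of order $\gamma$ in the other parameters therefore changes this score by only $o_p(\gamma)$.

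### 3.2 Properties for dealing with negative transfer

**Theorem 1** *(Consistency) Assume R1–R3. Suppose that $\|\hat\theta_u-\theta^*\|=O_p(r_N^{-1})$ with $r_N\to\infty$, and that $r_0\to0$ and $b\to0$. Then there is an estimator $\hat\theta$ that is a local maximizer of $Q$ with probability tending to one and satisfies*

$$\|\hat\theta-\theta^*\|=O_p(r_N^{-1}+r_0).$$

See Section B for the proof. Applying the theorem to $p/\kappa_N$ gives the same bound for the unnormalized objective printed in [1].

**Theorem 2** *(Exclusion of non-informative sources) Under the conditions of Theorem 1, suppose that $r_N\gamma\to\infty$ and*

$$
\liminf_{N\to\infty}\ \liminf_{t\downarrow0}\frac{p(t)}{\gamma t}>0.\tag{4}
$$

*Suppose also that either $r_0=O(\gamma)$ or R2′ holds. Then the estimator in Theorem 1 can be chosen so that*

$$P(\hat\alpha_j=0\text{ for all }j\in J)\to1.$$

See Section C for the proof. The bound $r_0=O(\gamma)$ is automatic for $\gamma$ times a fixed function, which is the form of penalty in [1]. It also holds for the SCAD penalty of [3]. Under R2′, no relation between $r_0$ and $\gamma$ is needed.

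The hypothesis at the origin is printed in [1] with $p/\gamma$, and appears in [3] with $p'/\gamma$. Either version implies Eq. 4. For the first, use $t\le1$. For the second, use the mean value theorem and $p\ge0$.

**Corollary 1** *(Common penalties) Assume the conditions of Theorem 2 other than Eq. 4, and let $j\in J$.*

*(i) Suppose that $p$ is differentiable and nondecreasing on $(0,\infty)$, with $p'\ge c\gamma$ on $(0,c\gamma]$ for a fixed $c>0$. This includes $L_1$ and SCAD. Then every sequence of local maximizers $\tilde\theta=\theta^*+O_p(d_N)$ satisfies $P(\tilde\alpha_j=0)\to1$.*

*(ii) For the Huber penalty with threshold $\eta$, which may depend on $N$, a maximizer of $Q$ over $B$ satisfies $\hat\alpha_j=o_p(\eta)$.*

See Section D for the proof.

*Remark 1.* If $r_0$ stays away from zero and the parameter space is compact, any global maximizer satisfies the bound of Theorem 1 trivially. If that space is $U$, and R2 or R2′ holds with the supremum taken over $U$, then Section C applies with $B=U$ and gives Theorem 2 as well.

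*Remark 2.* When $\alpha_j^*=0$, the length scale of $h_j$ does not affect the law of the data. The hypothesis in [1] that the MLE converges therefore presupposes that such length scales are fixed or tied to other parameters. Our proof also allows them to range over a compact set, provided that R1, R2 (or R2′) and $s=O_p(r_N^{-1})$ hold uniformly over that set, with $\theta$ denoting the remaining parameters. One maximizes over the length scales too, and makes both comparisons at their fitted values.

## 4 Case Study

The following instance of Eq. 1 justifies Section 2.3. Take one source, and let $g_{1,1}=h_1$ have unit $L_2$ norm and support in $[-\frac14,\frac14]$. Set the target's own kernels to zero. Observe each of the three processes once at $1,\dots,n$, with independent standard normal noise. The only unknown is $\alpha\in[-1,1]$.

The data are $n$ independent copies of

$$(X,Y,Y')=(\zeta+e_1,\ \alpha\zeta+e_2,\ \alpha\zeta+e_3),$$

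where $\zeta,e_1,e_2,e_3$ are independent standard normal variables. The Cramér conditions hold with $\kappa_N=n$ and $r_N=\sqrt n$. When $\alpha^*=0$,

$$L'(0)=\tfrac12\sum_{m=1}^nX_m(Y_m+Y'_m),$$

and both $L'(0)/\sqrt n$ and $\sqrt n\,\hat\alpha_u$ are asymptotically standard normal. The first three items below take $\alpha^*=0$.

1. *Normalization.* The $L_1$ penalty with $\gamma=1$ satisfies Eq. 4 and $r_N\gamma\to\infty$. However, zero is a local maximizer of $L(\alpha)-|\alpha|$ only if $|L'(0)|\le1$. This event has probability tending to zero.
2. *Huber smoothing.* This penalty has derivative zero at the origin. Zero is therefore a local maximizer only if $L'(0)=0$, an event of probability zero.
3. *Choice of maximizer.* The penalty $p(t)=\min(t,1/n)$ satisfies Eq. 4 with $\gamma=1$. With probability tending to one, $|\hat\alpha_u|>1/n$. The MLE is then a nonzero, $\sqrt n$-consistent local maximizer of $Q$.
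4. *The condition on $p''$.* Let $\alpha^*=\frac12$. Choose a smooth $p$ with $0\le p'\le1$ and $p'(\frac12)=p''(\frac12)=0$, and with $p'(t)=1$ for $|t-\frac12|>1/n$. Then $r_0=0$. With probability tending to $\frac12$, we have $\ell'<0$ throughout $|t-\frac12|\le1/n$. With probability tending to one, $\ell'<1$ on a fixed neighborhood of $\frac12$. On both events $Q'<0$ throughout that neighborhood, so it contains no local maximizer.

## 5 Conclusion

Under the conditions of Section 3, comparing the penalized maximizer with the true parameter gives its rate. Comparing it with a copy in which one useless weight is erased shows that this weight was already zero. The only special property of the model used is its sign symmetry, so the argument does not depend on the form of the kernels or the noise. Designs in which different parameters gain information at different orders fall outside R1 and are not treated here.

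## Supplementary Materials

### A Proof of Lemma 1

In Eq. 1, negate $\alpha_j$, $Z_j$ and the noise of source $j$. This negates the block $\bar y_j$ and changes no other observation. Since $Z_j$ and the noise have symmetric laws, negating $\alpha_j$ in the likelihood is the same as negating $\bar y_j$. When $\alpha_j^*=0$, negating $\bar y_j$ preserves the true law. Hence $E\ell$ is even in $\alpha_j$.

It follows that $\partial_jE\ell=0$ wherever $\alpha_j=0$. Thus $\partial_j\ell=\partial_j(\ell-E\ell)$ at both $\theta$ and $\theta^*$. Expectation commutes with differentiation, because $\ell$ is a quadratic polynomial in $\bar y$. So $\partial_j(\ell-E\ell)$ is $\varepsilon$-Lipschitz on $B$, which gives Eq. 3. ∎

### B Proof of Theorem 1

With probability tending to one, $\hat\theta_u\in B$ and $\varepsilon+b\le\mu/2$. We work on this event here and in Sections C and D. On $B$, the eigenvalues of $-\nabla^2\ell$ lie in $[\mu-\varepsilon,M+\varepsilon]$. Since $\nabla\ell(\hat\theta_u)=0$, the upper bound gives

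$$s\le(M+\varepsilon)\|\hat\theta_u-\theta^*\|=O_p(r_N^{-1}).$$

The lower bound gives the concavity inequality

$$
\ell(\theta)-\ell(\theta')\le\nabla\ell(\theta')^T(\theta-\theta')-\tfrac12(\mu-\varepsilon)\|\theta-\theta'\|^2\qquad(\theta,\theta'\in B).\tag{5}
$$

Fix $t_N\in(0,\infty]$. Let $\hat\theta$ be a measurably chosen maximizer of the upper semicontinuous function $Q$ over the compact set

$$W=\{\theta\in B:\ |\alpha_j|\le t_N\text{ for all }j\in J\},$$

and put $u=\hat\theta-\theta^*$.

In passing from $\theta^*$ to $\hat\theta$, the penalty on a weight in $J$ cannot fall. By Taylor's theorem, the penalty on any other weight falls by at most $r_0|u_i|+\frac12bu_i^2$, where $u_i=\hat\alpha_i-\alpha_i^*$. Eq. 5 with $\theta'=\theta^*$ therefore gives

$$0\le Q(\hat\theta)-Q(\theta^*)\le(s+\sqrt I\,r_0)\|u\|-\tfrac\mu4\|u\|^2.$$

Hence, for any choice of $t_N$,

$$\|u\|\le\tfrac4\mu(s+\sqrt I\,r_0)=O_p(d_N).\tag{6}$$

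Since $d_N=o(\sqrt{d_N})$, the point $\hat\theta$ is interior to $B$ with probability tending to one. Taking $t_N=\infty$ makes it a local maximizer. ∎

### C Proof of Theorem 2

By Eq. 4, there is a fixed $c>0$ such that, for each large $N$, we have $p(t)\ge c\gamma t$ on some interval $[0,t_N]$ with $t_N>0$. Use this $t_N$ in Section B.

Let $j\in J$, and let $\theta'$ be $\hat\theta$ with $\hat\alpha_j$ replaced by zero. Then $\|\theta'-\theta^*\|\le\|u\|$ and $\theta'\in W$, so $Q(\theta')\le Q(\hat\theta)$. Eqs. 5 and 3 now give

$$
p(|\hat\alpha_j|)\le\ell(\hat\theta)-\ell(\theta')\le|\partial_j\ell(\theta')|\,|\hat\alpha_j|\le(s+\varepsilon\|u\|)\,|\hat\alpha_j|.\tag{7}
$$

We have $s=O_p(r_N^{-1})=o_p(\gamma)$. If $r_0=O(\gamma)$, then $\|u\|=O_p(\gamma)$ by Eq. 6, while $\varepsilon=o_p(1)$. Under R2′, $\varepsilon=o_p(\gamma)$, while $\|u\|=o_p(1)$. In both cases,

$$s+\varepsilon\|u\|=o_p(\gamma).\tag{8}$$

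The left side of Eq. 7 is at least $c\gamma|\hat\alpha_j|$. So, with probability tending to one, $\hat\alpha_j=0$ for all $j\in J$ and $\hat\theta$ is interior to $B$. It is then interior to $W$, and hence a local maximizer of $Q$. ∎

### D Proof of Corollary 1

(i) With probability tending to one, $\tilde\theta\in B$. Suppose that $\tilde\alpha_j\ne0$, and let $\theta'$ be $\tilde\theta$ with this weight erased. Stationarity in $\alpha_j$ and the bound $\partial_j^2\ell\le-\mu/2$ give

$$p'(|\tilde\alpha_j|)+\tfrac\mu2|\tilde\alpha_j|\le|\partial_j\ell(\theta')|.$$

The left side is at least $c\min(1,\mu/2)\gamma$. The right side is $o_p(\gamma)$, by Eq. 3 and the computation leading to Eq. 8. Hence $P(\tilde\alpha_j\neq0)\to0$.

(ii) The Huber penalty is $\gamma t^2/(2\eta)$ for $t\le\eta$ and $\gamma(t-\eta/2)$ otherwise. Thus $p(t)\ge\frac12\gamma t\min(t/\eta,1)$. Eqs. 7 and 8 hold with $t_N=\infty$, and give $\min(|\hat\alpha_j|/\eta,1)=o_p(1)$. ∎

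### E A Sufficient Condition for R2′

This section is not needed when $r_0=O(\gamma)$. Let $\kappa_N=N$, $r_N=\sqrt N$ and $q=\dim\theta$. Suppose that $\Omega$ is of class $C^{q+2}$ on $U$. Suppose also that the eigenvalues of

$$A_a(\theta)=\Omega(\theta^*)\,\partial^a\big(\Omega(\theta)^{-1}\big)$$

are bounded uniformly in $N$ and $\theta\in U$, for all multi-indices $a$ with $2\le|a|\le q+2$. The variance formula for Gaussian quadratic forms then gives

$$\operatorname{Var}\big(\partial^a\ell(\theta)\big)=\frac{\operatorname{tr}\big(A_a(\theta)^2\big)}{2N^2}=O(N^{-1}).$$

The Sobolev inequality [12, Theorem 4.12] states that $\sup_U|f|\le C\sum_{|a|\le q}\int_U|\partial^af|$ for $f\in C^q(U)$, where $C$ depends only on $U$. Apply it to each entry of $\nabla^2\ell-E\nabla^2\ell$ and take expectations. This gives $E\sup_U\|\nabla^2\ell-E\nabla^2\ell\|=O(N^{-1/2})$, which implies R2′. ∎
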